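\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agg}{\mathcal{A}}
\newcommand{\Esp}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of the non-consistency of covariance-free\\ aggregations of Kriging sub-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kriging on a large data set is often approximated by a weighted sum of sub-models, each built from part of the data. Bachoc, Durrande, Rulli\`ere and Chevalier proved that a broad class of weights computed from the sub-model variances can give an inconsistent predictor, although the observation points fill the domain. This article gives a short and elementary proof of their theorem. The error is examined on a fixed compact set of positive measure that avoids a dense sequence, and the points of that sequence are all given to one sub-model. A single triangle inequality then concludes. The resulting lower bound is uniform on the compact set, the number of sub-models can be prescribed, and the weights may have any sign. The consistency of nested Kriging and the non-consistency under measurement errors are recovered with the same tools.
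\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging predicts a random field at a new location by the best linear combination of its observed values. It is a basic tool of spatial statistics \citep{stein} and of machine learning \citep{rw}.

Throughout, $D\subset\R^d$ is compact and non-empty, and $Y$ is a centered Gaussian process on $D$ whose covariance function $k$ is continuous. The process is observed on a set $X$ of $n$ points of $D$, without noise except in Sect.~\ref{sec:noise}. The Euclidean norm is written $|\cdot|$ and the Lebesgue measure $\lambda$. The fill distance of $X$ is
\[
h(X)=\sup_{x\in D}\,\min_{s\in X}|x-s|.
\]
Under infill asymptotics, $X$ depends on $n$, so that the observation points form a triangular array, and $h(X)\to0$.

Solving the Kriging system directly takes $O(n^3)$ operations. Aggregation methods avoid this cost by dividing $X$ into groups, predicting from each group, and combining the predictions. Products of experts \citep{hinton,cao} and Bayesian committee machines \citep{tresp,deisenroth} derive their weights from the prediction variances of the groups. Nested Kriging \citep{rulliere} also uses the covariances between the predictions.

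The main theorem of \citet[Proposition~1]{bdrc} states that methods of the first kind can be inconsistent on a set of positive measure. An earlier version \citep{bdrc17} obtains inconsistency at one point, for stationary processes. In related work with noisy data, \citet{liu} study the limits of the aggregated means and variances for random and clustered groups, and \citet{szabo} analyze distributed procedures, including products of experts, from a frequentist viewpoint. These two studies address different statements, and no other proof of the theorem appears to be available.

This article proves the theorem by a simpler argument. The mechanism remains that of \citet{bdrc17,bdrc}: many sub-models built on a distant cluster outweigh the informative ones, provided that the domain is filled slowly. The two-sided bound on the variances of the distant sub-models is also theirs. The simplification comes from two choices. The first is to fix the set of prediction points before the design, by the classical device of removing small balls around a countable dense set \citep[see, e.g.,][]{oxtoby}. The second is to use only one informative sub-model. (One distinguished group spread over the domain also appears in \citet{liu}, where it serves to restore consistency.)

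Section~\ref{sec:free} states the theorem, in a stronger form, and compares the two proofs. Section~\ref{sec:nested} treats nested Kriging, Sect.~\ref{sec:noise} treats measurement errors, and Sect.~\ref{sec:conclusion} concludes. The proofs are in the appendix and use no result from the papers above.

\section{Covariance-free aggregation}\label{sec:free}

Let $X_1,\dots,X_p$ be a partition of $X$ into non-empty groups. The $i$th sub-model and its prediction variance are
\[
M_i(x)=\Esp{Y(x)\mid Y(X_i)},\qquad v_i(x)=\Esp{(Y(x)-M_i(x))^2}.
\]
A covariance-free aggregation is a predictor
\begin{equation}\label{eq:agg}
M_{\agg}(x)=\sum_{i=1}^p\alpha_i(x)M_i(x),
\end{equation}
where each real weight $\alpha_i(x)$ is a deterministic function of $(v_1(x),\dots,v_p(x),k(x,x))$. The theorem concerns processes with the following property, due to \citet{vba}.

\begin{definition}
The process $Y$ has the no-empty-ball (NEB) property if, for every $x\in D$ and every sequence $(s_j)_{j\ge1}$ in $D$, the variance of $Y(x)$ given $Y(s_1),\dots,Y(s_m)$ tends to zero as $m\to\infty$ exactly when $x$ lies in the closure of $\{s_j:j\ge1\}$.
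\end{definition}

Mat\'ern processes, for example, have this property \citep[Proposition~1]{vbb}.

\begin{proposition}[Non-consistency]\label{prop:main}
Suppose that $Y$ has the NEB property and that $k(x,y)>0$ for some pair of distinct interior points $x,y$ of $D$. Let $a$ and $b$ be continuous non-negative functions on $\Delta=\{(s,t):0<s\le t\}$, positive when $s<t$. Suppose that, for all designs and partitions, the weights satisfy
\begin{equation}\label{eq:weights}
\alpha_i(x)\le\frac{a(v_i(x),k(x,x))}{\sum_{l=1}^p b(v_l(x),k(x,x))}
\end{equation}
whenever the right-hand side is defined. Let $1\le p_n\le n$ be any integers with $p_n\to\infty$ and $p_n/n\to0$.

Then there are a compact set $C\subset D$ with $\lambda(C)>0$, a constant $c>0$ and, for each $n$, a set $X$ of $n$ distinct points of $D$ partitioned into $p_n$ groups, such that $h(X)\to0$ and the predictor $M_{\agg,n}$ given by \eqref{eq:agg} satisfies
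\begin{equation}\label{eq:uniform}
\inf_{x\in C}\Esp{(Y(x)-M_{\agg,n}(x))^2}\ge c\qquad\text{for all large }n.
\end{equation}
In particular, the mean square error tends to zero at no point of $C$, and
\begin{equation}\label{eq:integral}
\liminf_{n\to\infty}\int_D\Esp{(Y(x)-M_{\agg,n}(x))^2}dx\ \ge\ c\,\lambda(C)>0.
\end{equation}
\end{proposition}

The last sentence contains the two conclusions of \citet[Proposition~1]{bdrc}, where they are obtained for one particular sequence $(p_n)$. As in that paper, writing the integral presupposes measurable weights.

The proposition covers the four usual rules. Put $\gamma(s,t)=1$ for the product of experts and the Bayesian committee machine, and $\gamma(s,t)=\frac12\log(t/s)$ for their generalized and robust versions. For the products of experts, \eqref{eq:weights} is an equality with $a=b=\gamma/s$. For the committee machines it holds with $a=\gamma/s$ and $b=\gamma\,(1/s-1/t)$, because the exact denominator has the additional positive term $1/k(x,x)$.

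Appendix~\ref{app:main} contains the proof, whose idea is as follows. The group $X_1$ consists of the first $m$ terms of a dense sequence that misses $C$, and all the other groups lie in a ball disjoint from $C$. For fixed $m$, the numerator in the bound on $\alpha_1$ is bounded on $C$, while the denominator is at least of order $p_n$. Hence $\alpha_1\le1/4$ on $C$ if $m$ grows slowly enough with $n$. The first sub-model is almost exact but receives too little weight, and by the NEB property the others cannot supply what is missing.

\begin{remark}[Comparison with the original proof]
\citet[Appendix~A]{bdrc} bound the error on sets that change with $n$, namely the points of a ball at distance at least $\delta_n$ from the first $n$ terms of a dense sequence. Their proof therefore needs:
\begin{enumerate}
\item a form of the NEB property that is uniform over prediction points and designs;
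\item a dense sequence with prescribed separation distances, which is built by a random procedure (their Lemma~2);
\item a joint choice of $\delta_n$, of the number $n^{1/5}$ of informative groups and of $p_n=n^{4/5}$;
\item a packing argument to bound the volume of the changing sets from below;
\item a dominated convergence argument to return to a fixed set.
\end{enumerate}
Here any dense sequence of distinct points will do. Steps 1, 2, 4 and 5 disappear, and step 3 reduces to choosing one slowly growing integer. Moreover, the original estimate applies \eqref{eq:weights} to $|\alpha_i|$, which is justified for non-negative weights such as the four above. The present proof uses only the one-sided inequality as stated, and only for $i=1$.
\end{remark}

\section{The nested Kriging predictor}\label{sec:nested}

The nested Kriging predictor $M_{\mathrm{nest}}(x)$ of \citet{rulliere} is the linear combination of $M_1(x),\dots,M_p(x)$ with the least mean square error. The next statement is the positive counterpart of Proposition~\ref{prop:main}, due to \citet[Proposition~2]{bdrc}.

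\begin{proposition}[Consistency]\label{prop:nested}
For each $n$, let $X$ be a finite subset of $D$ that is the union of groups $X_1,\dots,X_{p_n}$, not necessarily disjoint. If $\dist(x,X)\to0$ for every $x\in D$, then
\[
\sup_{x\in D}\Esp{(Y(x)-M_{\mathrm{nest}}(x))^2}\to0.
\]
\end{proposition}

Appendix~\ref{app:others} proves this by comparing $M_{\mathrm{nest}}(x)$ with a single observed value, as \citet[Sect.~2]{vbb} do for the full Kriging predictor.

\section{Extension to measurement errors}\label{sec:noise}

Suppose now that the $j$th point of $X$ is observed with an additive error $\xi_j\sim\mathcal N(0,\eta_j)$. The errors are independent of each other and of $Y$, and $\bar\eta=\sup_j\eta_j$ is finite. Define $M_i$ and $v_i$ by conditioning on the noisy observations of the $i$th group. In this setting, \citet[Proposition~9]{bdrc} reuse their construction to obtain non-consistency at one point. The simpler construction gives it on the whole of $C$.

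\begin{proposition}[Non-consistency with measurement errors]\label{prop:noise}
Proposition~\ref{prop:main} remains true for the noisy sub-models. Moreover, the designs can be chosen so that the number of points of $X_1$ in any fixed ball centered in $C$ tends to infinity, and so that the mean square error of nested Kriging tends to zero uniformly on $C$.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

Once the prediction points are fixed in a compact set that avoids the design, the non-consistency theorem follows from continuity, compactness and the triangle inequality. The argument is about orthogonal projections, so it also applies to best linear predictors of non-Gaussian processes. Like the original one, it uses designs of very uneven density. It does not decide which covariance-free rules are consistent for evenly spread observation points.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

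Write $\|Z\|=\Esp{Z^2}^{1/2}$. For non-empty $S\subset D$, let $H(S)$ be the closed linear span of $\{Y(s):s\in S\}$ in $L^2$, and put
\[
v(x\mid S)=\dist(Y(x),H(S))^2\le k(x,x).
\]
Then $M_i(x)$ is the orthogonal projection of $Y(x)$ on $H(X_i)$, and $v_i(x)=v(x\mid X_i)$. The function $v(\cdot\mid S)$ is continuous, is positive outside the closure of a countable $S$, and tends to zero uniformly as $S$ fills $D$. These three standard facts are checked in Lemma~\ref{lem:basic} below.

\paragraph{The set $C$.}
By continuity of $k$, there are disjoint closed balls $B,B'\subset D$ of positive radius with $k>0$ on $B\times B'$. Take distinct points $u_1,u_2,\dots$ dense in $D$, and distinct points $w_1,w_2,\dots$ in $B'\setminus\{u_j:j\ge1\}$. Put $U_m=\{u_1,\dots,u_m\}$ and $W=\{w_j:j\ge1\}$. Let $O_j$ be the open ball with center $u_j$ and volume $2^{-j-1}\lambda(B)$, and set
\[
C=B\setminus\bigcup_{j\ge1}O_j .
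\]
This set is compact, contains no $u_j$, and satisfies $\lambda(C)\ge\lambda(B)/2>0$.

The functions $v(x\mid W)$ and $k(x,w)^2/k(w,w)$ are continuous and positive for $(x,w)$ in the compact set $C\times B'$, so both are at least some $\epsilon>0$ there. For $x\in C$ and $w\in S\subset W$, it follows that
\begin{equation}\label{eq:far}
\epsilon\le v(x\mid W)\le v(x\mid S)\le v(x\mid\{w\})=k(x,x)-\frac{k(x,w)^2}{k(w,w)}\le k(x,x)-\epsilon .
\end{equation}
All these pairs $(v(x\mid S),k(x,x))$ thus lie in one compact subset of $\{(s,t):0<s<t\}$, on which $b$ is at least some $\beta>0$. Also, $v(\cdot\mid U_m)$ is continuous and positive on $C$, so that
\[
A_m=\max_{x\in C}\,a\big(v(x\mid U_m),k(x,x)\big)<\infty\qquad\text{for every }m\ge1 .
\]

\paragraph{The design.}
Let $m_n$ be the largest positive integer $m\le n-p_n$ with $4A_m\le(p_n-1)\beta$. Each fixed $m$ meets both conditions for large $n$. Hence $m_n$ exists for large $n$ and tends to infinity. Take $X_1=U_{m_n}$, and split $w_1,\dots,w_{n-m_n}$ in any way into non-empty groups $X_2,\dots,X_{p_n}$. For the finitely many $n$ where $m_n$ is undefined or $p_n=1$, take any design. Then $h(X)\le h(U_{m_n})\to0$. For all large $n$ and all $x\in C$, Lemma~\ref{lem:basic}(ii) and \eqref{eq:weights} give
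\begin{equation}\label{eq:first}
v_1(x)\le\epsilon\qquad\text{and}\qquad\alpha_1(x)\le\frac{A_{m_n}}{(p_n-1)\beta}\le\frac14 .
\end{equation}

\paragraph{The error.}
Fix such $n$ and $x$, write $\alpha=\alpha_1(x)$, and put $G=(1-\alpha)^{-1}\sum_{i\ge2}\alpha_i(x)M_i(x)$. Then
\[
Y(x)-M_{\agg,n}(x)=(1-\alpha)\big(Y(x)-G\big)+\alpha\big(Y(x)-M_1(x)\big).
\]
Since $G\in H(W)$, we have $\|Y(x)-G\|\ge\sqrt\epsilon$. By \eqref{eq:first}, $\|Y(x)-M_1(x)\|\le\sqrt\epsilon$. The triangle inequality yields
\[
\|Y(x)-M_{\agg,n}(x)\|\ge(1-\alpha-|\alpha|)\sqrt\epsilon\ge\frac{\sqrt\epsilon}{2},
\]
because $\alpha+|\alpha|=2\max(\alpha,0)\le1/2$. This is \eqref{eq:uniform} with $c=\epsilon/4$, and integrating over $C$ gives \eqref{eq:integral}. \qed

\begin{lemma}\label{lem:basic}
Let $S$ and $S_1,S_2,\dots$ be non-empty subsets of $D$, the $S_n$ being finite.
\begin{enumerate}
\item[(i)] The function $v(\cdot\mid S)$ is continuous on $D$.
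\item[(ii)] If $\dist(x,S_n)\to0$ for every $x\in D$, then $h(S_n)\to0$ and
\[
\sup_{x\in D}v(x\mid S_n)\le\sup_{x\in D}\,\min_{s\in S_n}\|Y(x)-Y(s)\|^2\to0 .
\]
\item[(iii)] If $Y$ has the NEB property, $S$ is at most countable and $x\in D\setminus\overline S$, then $v(x\mid S)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|Y(x)-Y(y)\|^2=k(x,x)+k(y,y)-2k(x,y)$, the map $Y:D\to L^2$ is continuous, hence uniformly continuous. The distance to a subspace is continuous, which gives (i). For (ii), cover $D$ by finitely many balls of radius $r$ centered in $D$. For large $n$ every center is within $r$ of $S_n$, so $h(S_n)\le2r$. Thus $h(S_n)\to0$, and uniform continuity gives the rest. For (iii), list $S$ as a sequence $(s_j)$, with repetitions if $S$ is finite. The variances $v(x\mid\{s_1,\dots,s_m\})$ decrease to $v(x\mid S)$, and the NEB property says that this limit is not zero.
\end{proof}

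\begin{remark}[Balanced groups]
The group sizes $n_1,\dots,n_{p_n}\ge1$, with sum $n$, can also be prescribed, provided that $n_1\to\infty$. Replace the condition $m\le n-p_n$ by $m\le n_1$, and complete $X_1$ with points of $W$. Define $A_m$ as the maximum of $a(s,k(x,x))$ over $x\in C$ and $v(x\mid U_m\cup W)\le s\le k(x,x)$. It is finite by Lemma~\ref{lem:basic}(i) and (iii). Then \eqref{eq:first} still holds, and the last step is unchanged.
\end{remark}

\section{Proofs in Sects.~\ref{sec:nested} and \ref{sec:noise}}\label{app:others}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Each $s\in X$ belongs to some group $X_i$. By the optimality of $M_{\mathrm{nest}}(x)$ and then of $M_i(x)$,
\[
\|Y(x)-M_{\mathrm{nest}}(x)\|\le\|Y(x)-M_i(x)\|\le\|Y(x)-Y(s)\|.
\]
Minimize over $s\in X$ and apply Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
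Keep $C$, $(u_j)$ and $(w_j)$ from Appendix~\ref{app:main}, and list $X_1$ first in $X$, so that $u_j$ always carries the error $\xi_j$. Let $f_m(x)$ be the squared distance from $Y(x)$ to the span of the variables $Y(u_j)+\xi_j$, $j\le m$. It is continuous in $x$ and non-increasing in $m$, and it takes the place of $v(x\mid U_m)$. Three points need checking.

First, the errors are orthogonal to $Y$, so a linear combination of noisy observations made on $S$ is at squared distance at least $v(x\mid S)$ from $Y(x)$. Hence $f_m>0$ on $C$, so that $A_m$ is finite. For the same reason, the bounds $v_i(x)\ge\epsilon$ for $i\ge2$ and $\|Y(x)-G\|\ge\sqrt\epsilon$ remain valid.

Second, decrease $\epsilon$ so that $k(x,w)^2/(k(w,w)+\bar\eta)\ge\epsilon$ on $C\times B'$. Projecting on one noisy observation gives $v_i(x)\le k(x,x)-\epsilon$ for $i\ge2$, as in \eqref{eq:far}.

Third, let $x\in C$ and $r>0$. Since $x\in B$, infinitely many $u_j$ lie within distance $r$ of $x$. Predicting $Y(x)$ by the average of $N$ of the corresponding observations shows that
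\[
\lim_{m\to\infty}f_m(x)\le\sup_{y\in D,\ |y-x|\le r}\|Y(x)-Y(y)\|^2+\frac{\bar\eta}{N}.
\]
Letting $N\to\infty$ and $r\to0$ gives $f_m(x)\to0$, and the convergence is uniform on $C$ by Dini's theorem.

Thus \eqref{eq:first} holds, and \eqref{eq:uniform} follows as before. As $m_n\to\infty$, the number of points of $X_1$ within distance $r$ of $x$ tends to infinity. Finally, the mean square error of nested Kriging is at most $v_1=f_{m_n}$, which tends to zero uniformly on $C$.
\end{proof}

\end{document}
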